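# On a short proof of the characterization theorem for SDP-SOCP source localization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex relaxation is a standard way to locate an acoustic source from time differences of arrival (TDOA). Gao, Yiu, Nordholm and Ye introduced a mixed SDP-SOCP relaxation and described when it recovers a source in front of three microphones in the plane from exact TDOA data. Their proof passes through eight lemmas, a representation theorem and a study of the roots of a cubic. We derive their characterization theorem from one quadratic identity and the triangle inequality. The argument removes their hypothesis on the position of the optimal solution and decides the boundary case. It also weakens their shape condition: the median from the rear microphone need only be at most 3/2 times the corresponding altitude. A separate argument recovers their representation theorem and shows that, under its hypotheses, only the first of its three alternatives occurs.

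## I. Introduction

Locating a source from TDOA measurements amounts to intersecting hyperbolas, which is a nonconvex problem. A common remedy is to relax the equations to a semi-definite program (SDP) or a second order cone program (SOCP). One must then ask whether the relaxation returns the true position, at least when the data are exact.

For sensor networks with distance measurements, the SDP relaxation was introduced in [1], its exactness was analyzed by duality in [2], and the SOCP relaxation was studied in [3]. Relaxations for TDOA data were developed in [4]. Gao, Yiu, Nordholm and Ye [5] combined the two kinds of constraints, and an SDP-SOCP method was later used to locate the microphones themselves [6]. The main theorem of [5] is its characterization theorem (Theorem 3, restated for rotated and translated arrays as Theorem 4). It describes exact recovery in front of a triangular array by the sign of an explicit function $\Psi$. The proof there, the only one known to us, sorts the optimal solutions into seven cases and eliminates six of them. It then computes the objective in the remaining case, squares away a radical, and locates the roots of a cubic.

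In this paper we prove the theorem without determining the form of an optimal solution. We write the difference between the objective values of an arbitrary point and the true point as an explicit sum. If $\Psi\ge0$, all terms of the sum are nonnegative at any competing feasible point. If $\Psi<0$, the same sum shows that three linear equations produce a better feasible point.

The model, the function $\Psi$ and the common shift $\lambda$ of the ranges come from [5]. The identity rests on the classical Leibniz–Lagrange formula for weighted sums of squared distances, which is rederived below. It acts as a certificate of optimality, an idea familiar from duality arguments such as those in [2]. Signed barycentric coordinates have also been used in localization, for example in [7]. No result from these papers is assumed.

Section II states the model and the theorem of [5]. Section III contains the complete proof and then states a representation theorem, which that proof does not use and which is proved in the appendix. Section IV checks the results against two examples.

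## II. Formulation and the mixed SDP-SOCP model

### A. The Relaxation Model

Place the microphones at
$$\mathbf a_1=(a,0)^T,\qquad \mathbf a_2=(b,0)^T,\qquad \mathbf a_3=(0,c)^T,\qquad a<b,\quad c<0 .$$
Throughout, the source $\mathbf s^*=(s_1^*,s_2^*)^T$ lies in front of the array, meaning $s_2^*>0$. Put $r_i=\|\mathbf s^*-\mathbf a_i\|$ (written $\beta_i^*$ in [5]) and $R=r_1+r_2+r_3$. With exact TDOA data, the mixed SDP-SOCP model [5, (19)] is
$$
\begin{cases}
\min & \alpha_1+\alpha_2+\alpha_3\\
\text{s.t.} & \beta_i-\beta_j=r_i-r_j,\\
& \alpha_i=\|\mathbf s-\mathbf a_i\|^2+y-\|\mathbf s\|^2,\\
& y\ge\|\mathbf s\|^2,\quad \alpha_i\ge\beta_i^2,\quad \beta_i\ge\|\mathbf s-\mathbf a_i\|,\qquad i,j=1,2,3 .
\end{cases}\tag{1}
$$
The *true point*, given by $\mathbf s=\mathbf s^*$, $y=\|\mathbf s^*\|^2$, $\beta_i=r_i$ and $\alpha_i=r_i^2$, is feasible.

The first constraint says that $\beta_i=r_i-\lambda$ for a single real number $\lambda$. For any point satisfying the equality constraints, write
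$$d_i=\beta_i^2-\|\mathbf s-\mathbf a_i\|^2,\qquad \Delta=\sum_{i=1}^3(\alpha_i-r_i^2).$$
The second constraint then reads
$$\alpha_i-\beta_i^2+d_i=y-\|\mathbf s\|^2,\qquad i=1,2,3. \tag{2}$$

### B. The Criterion of Gao, Yiu, Nordholm and Ye

The function introduced in [5, (26)] is
$$
\begin{aligned}
\Psi(\mathbf s^*)={}&-\Big(r_1^2-r_3^2+\frac{a(r_1^2-r_2^2)}{b-a}+ab+c^2\Big)\Big(r_1-r_2-3r_3+\frac{2a(r_1-r_2)}{b-a}\Big)\\
&-2c^2\Big(-2r_1+\frac{(r_1^2-r_2^2+(b-a)^2)(r_1-r_2)}{(b-a)^2}\Big).
\end{aligned}\tag{3}
$$
Besides $s_2^*>0$, the standing assumptions there are that $a\le0<b$ and that $\mathbf s^*$ belongs to
$$\Omega=\Big\{\mathbf u:\ u_2\ge0,\ \ u_1-a>-\tfrac ac u_2,\ \ u_1-b<-\tfrac bc u_2\Big\}.$$
Theorem 3 of [5] assumes further that $|a+b|\le|c|$ and that an optimal solution has location $\hat{\mathbf s}$ with $\hat s_1\in[a,b]$. It asserts that $\Psi(\mathbf s^*)>0$ implies $\hat{\mathbf s}=\mathbf s^*$, and that $\hat{\mathbf s}=\mathbf s^*$ implies $\Psi(\mathbf s^*)\ge0$.

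## III. Speaker localizable region

### A. An Identity for the Mixed SDP-SOCP

We use coordinates along the front edge of the array and the median from $\mathbf a_3$. Let $\mathbf v=\mathbf a_1+\mathbf a_2-2\mathbf a_3=(a+b,-2c)^T$, and write
$$\mathbf s^*=p_1\mathbf a_1+p_2\mathbf a_2+\sigma\mathbf v,\qquad p_1+p_2=1. \tag{4}$$
Explicitly,
$$\sigma=-\frac{s_2^*}{2c}>0,\qquad p_2=\frac{s_1^*-a-\sigma(a+b)}{b-a}.$$
Define
$$P=p_1r_1+p_2r_2-3\sigma r_3 .$$

**Lemma 1.** *We have $\Psi(\mathbf s^*)=4c^2P$. Moreover, every point satisfying the equality constraints of (1) obeys*
$$
\sigma\Delta=p_1d_1+p_2d_2+3\sigma(\alpha_3-\beta_3^2)+\big(\|\mathbf s-\mathbf s^*\|^2-\lambda^2\big)+2\lambda P+3\sigma\lambda^2 . \tag{5}
$$

*Proof.* Put $k=(r_1-r_2)/(b-a)$. Since
$$r_1^2-r_2^2=(b-a)(2s_1^*-a-b),\qquad r_1^2-r_3^2=2cs_2^*-2as_1^*+a^2-c^2,$$
the three large brackets in (3) equal $2cs_2^*=-4c^2\sigma$, $\ (a+b)k-3r_3$ and $-2r_1+2(s_1^*-a)k$, respectively. Hence
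$$\Psi(\mathbf s^*)=4c^2\big(r_1-p_2(r_1-r_2)-3\sigma r_3\big)=4c^2P .$$

By (4), the weights $(\theta_1,\theta_2,\theta_3)=(p_1+\sigma,\,p_2+\sigma,\,-2\sigma)$ satisfy $\sum\theta_i=1$ and $\sum\theta_i(\mathbf s^*-\mathbf a_i)=0$. Also $\sum\theta_ir_i=P+\sigma R$. Summing the expansions
$$d_i=\lambda^2-2\lambda r_i-\|\mathbf s-\mathbf s^*\|^2-2(\mathbf s-\mathbf s^*)^T(\mathbf s^*-\mathbf a_i)$$
with these weights gives
$$p_1d_1+p_2d_2+\sigma(d_1+d_2-2d_3)=\lambda^2-\|\mathbf s-\mathbf s^*\|^2-2\lambda(P+\sigma R). \tag{6}$$
On the other hand, (2) gives
$$\Delta=\sum_i(\alpha_i-\beta_i^2)-2\lambda R+3\lambda^2=3(\alpha_3-\beta_3^2)-(d_1+d_2-2d_3)-2\lambda R+3\lambda^2 .$$
Multiplying by $\sigma$ and substituting (6) yields (5). □

### B. A Characterization Theorem

The following statement contains Theorem 3 of [5]. It needs none of the conditions $a\le 0<b$, $\mathbf s^*\in\Omega$ and $\hat s_1\in[a,b]$.

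**Theorem 1.** *(Characterization theorem). Assume that $s_2^*>0$ and $|a+b|\le\sqrt5\,|c|$.*

*(i) If $\Psi(\mathbf s^*)\ge0$, then the true point is the unique optimal solution of (1).*

*(ii) If $\Psi(\mathbf s^*)<0$, then no optimal solution of (1) has $\mathbf s=\mathbf s^*$.*

*Proof.* (i) Here $P\ge0$. We first check that $p_1,p_2\ge0$. The shape condition says that $\|\mathbf v\|\le3|c|$, and $s_2^*>0$ gives $|c|<r_3$. If one of $p_1,p_2$ were negative, the other would be positive, and the triangle inequality would give
$$p_1r_1+p_2r_2\le\|p_1(\mathbf s^*-\mathbf a_1)+p_2(\mathbf s^*-\mathbf a_2)\|=\sigma\|\mathbf v\|<3\sigma r_3,$$
contrary to $P\ge0$.

Now take any feasible point with $\Delta\le0$. Then $\lambda\ge0$, since otherwise $\alpha_i\ge\beta_i^2>r_i^2$ for every $i$. Also
$$\|\mathbf s-\mathbf s^*\|\ge r_1-\|\mathbf s-\mathbf a_1\|\ge r_1-\beta_1=\lambda .$$
So all six terms on the right of (5) are nonnegative, while the left side is at most zero. All six therefore vanish. This gives in turn $\lambda=0$, $\mathbf s=\mathbf s^*$ and $\alpha_3=r_3^2$. Hence $y=\|\mathbf s^*\|^2$, and the point is the true point.

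(ii) Here $P<0$. For small $\lambda>0$, put $\delta=\lambda R-2\lambda^2>0$ and
$$\beta_i=r_i-\lambda>0,\qquad (\alpha_1,\alpha_2,\alpha_3)=(\beta_1^2+\delta,\ \beta_2^2+\delta,\ \beta_3^2).$$
Then $\Delta=2\delta-2\lambda R+3\lambda^2=-\lambda^2$. The remaining equality constraints,
$$y-2\mathbf a_i^T\mathbf s=\alpha_i-\|\mathbf a_i\|^2,\qquad i=1,2,3, \tag{7}$$
form a nonsingular linear system for $(\mathbf s,y)$, because the microphones are not collinear. Since $\alpha_i=r_i^2+O(\lambda)$, its solution has $\mathbf s=\mathbf s^*+O(\lambda)$. By (2),
$$d_2=d_1,\qquad d_3=y-\|\mathbf s\|^2=d_1+\delta .$$
Identity (5) now gives $d_1=-2\lambda P+O(\lambda^2)$, which is positive for small $\lambda$. Thus $d_1,d_2,d_3$ and $y-\|\mathbf s\|^2$ are all positive, and the point is feasible with $\Delta<0$. Any feasible point with $\mathbf s=\mathbf s^*$ has $\alpha_i\ge r_i^2$ for every $i$, so it is not optimal. □

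The array may be in any position. The next statement contains Theorem 4 of [5], where the source is likewise understood to be in front of the array.

**Corollary 1.** *Let $\mathbf a_1,\mathbf a_2,\mathbf a_3\in\mathbb R^2$ form a triangle whose median from $\mathbf a_3$ is at most $3/2$ times its altitude from $\mathbf a_3$. Suppose that the line $\mathbf a_1\mathbf a_2$ strictly separates $\mathbf s^*$ from $\mathbf a_3$, and define $p_1,p_2,\sigma$ by (4). Then (1) recovers $\mathbf s^*$ if and only if*
$$p_1r_1+p_2r_2\ge3\sigma r_3 .$$

*Proof.* If $y-\|\mathbf s\|^2$ is used as a variable in place of $y$, then (1) involves only distances and is invariant under isometries. We may therefore use the coordinates of Section II. The median has length $\|\mathbf v\|/2$ and the altitude has length $|c|$, so Theorem 1 and Lemma 1 apply. □

### C. A Representation Theorem

The representation theorem [5, Theorem 2] was not needed above, but it has independent interest because it describes the optimal solution when recovery fails. It allows three alternatives, (C1)–(C3), and guarantees (C1) when $\hat s_1\in[a,b]$. The following statement says that (C1) always holds under its hypotheses.

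**Theorem 2.** *(Representation theorem). Assume that $a\le0\le b$, $|a+b|\le\sqrt5\,|c|$, and $\mathbf s^*\in\Omega$ with $s_2^*>0$. Then every optimal solution of (1) has $\lambda\ge0$, $s_2\ge0$ and*
$$\|\mathbf s-\mathbf a_1\|=r_1-\lambda,\qquad \|\mathbf s-\mathbf a_2\|=r_2-\lambda,\qquad \|\mathbf s-\mathbf a_3\|^2\le(r_3-\lambda)^2=\alpha_3 .$$

*Proof.* See the appendix. □

## IV. Examples

Take $a=-1$, $b=1$ and $c=-1$, as in [5, Section V]. Then $\sigma=s_2^*/2$ and $p_2=(1+s_1^*)/2$, so
$$\Psi(\mathbf s^*)=2\big((1-s_1^*)r_1+(1+s_1^*)r_2-3s_2^*r_3\big).$$
The table compares this value with the estimates reported in [5, Tables I and II].

| Source | $\Psi(\mathbf s^*)$ | Theorem 1 | Reported SDP-SOCP estimate |
|---|---|---|---|
| $(0.5,\,0.35)$ | $\approx0.348$ | recovered | $(0.5000,\,0.3498)$ |
| $(0.8,\,2.8)$ | $\approx-53.8$ | not recovered | $(0.2775,\,0.3518)$ |

In the second row, Theorem 2 requires $\|\mathbf s-\mathbf a_1\|-\|\mathbf s-\mathbf a_2\|=r_1-r_2$. At the reported estimate both sides are approximately $0.5215$.

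## V. Conclusion

For three microphones in the plane, exact TDOA data and a source in front of the array, both directions of the characterization theorem follow from identity (5). When $|a+b|\le\sqrt5\,|c|$, such a source is recovered exactly when $\Psi(\mathbf s^*)\ge0$, and the optimal solution is then unique. Noisy data and larger arrays are not treated here. It would be of interest to see whether similar identities give error bounds in those settings.

## Appendix

### Proof of Theorem 2

Reflection in the front edge and local perturbation are both used in [5]. Here one perturbation, directed toward a microphone, replaces the treatment of cases (C2)–(C7).

*Proof.* Fix an optimal solution. It has $\Delta\le0$, so $\lambda\ge0$ as in the proof of Theorem 1. If $\lambda=0$, then $\alpha_i\ge r_i^2$ and $\Delta\le0$ force $\alpha_i=r_i^2$ for every $i$. By (7) the solution is then the true point, which has the stated properties. Assume from now on that $\lambda>0$.

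*Step 1: the third cone constraint is slack.* The weights in the proof of Lemma 1 satisfy
$$(b-a)\theta_1=b-s_1^*-\tfrac bc s_2^*,\qquad (b-a)\theta_2=s_1^*-a+\tfrac ac s_2^*,$$
so $\mathbf s^*\in\Omega$ gives $\theta_1,\theta_2>0$. In the relation
$$2\sigma(\mathbf s^*-\mathbf a_3)=\theta_1(\mathbf s^*-\mathbf a_1)+\theta_2(\mathbf s^*-\mathbf a_2),$$
the two vectors on the right are not parallel. The strict triangle inequality therefore gives $S:=\sum\theta_ir_i>0$.

Let $K=\{\mathbf z:\|\mathbf z-\mathbf a_i\|\le\beta_i,\ i=1,2\}$ and $d_i(\mathbf z)=\beta_i^2-\|\mathbf z-\mathbf a_i\|^2$. Every $\mathbf z\in K$ has $\|\mathbf z-\mathbf s^*\|\ge\lambda$. Formula (6) holds with any $\mathbf z$ in place of $\mathbf s$, so on $K$
$$2\sigma d_3(\mathbf z)=\theta_1d_1(\mathbf z)+\theta_2d_2(\mathbf z)+\|\mathbf z-\mathbf s^*\|^2-\lambda^2+2\lambda S>0 .$$
The set $K$ contains $\mathbf s$, its projection $(s_1,0)^T$ and its mirror image $\bar{\mathbf s}=(s_1,-s_2)^T$. Since $\beta_3\ge0$, these three points give, respectively,
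$$d_3>0,\qquad \beta_3>|c|,\qquad d_3(\bar{\mathbf s})=d_3-4cs_2>0. \tag{8}$$

*Step 2: the other two cone constraints are tight.* Call $(\mathbf z,\mu)$ admissible if $\|\mathbf z-\mathbf a_i\|\le r_i-\mu$ for all $i$. By (2), the least objective value with location $\mathbf z$ and shift $\mu$ is $\max_jF_j(\mathbf z,\mu)$, where
$$F_j(\mathbf z,\mu)=\sum_i\|\mathbf z-\mathbf a_i\|^2+3\big((r_j-\mu)^2-\|\mathbf z-\mathbf a_j\|^2\big).$$
Thus $(\mathbf s,\lambda)$ minimizes $\max_jF_j$ over admissible pairs, and $y-\|\mathbf s\|^2=\max_jd_j$.

Reflecting in the vertical axis and exchanging the labels $1$ and $2$ preserves the hypotheses, so we may assume $d_1\le d_2$. If $d_1>0$, all three cone constraints are slack, and a small increase of the shift lowers every $F_j$. Hence $d_1=0$.

Suppose that $d_2>0$. Put $L=b-a$, and write $\mathbf s=\mathbf a_1+\beta_1\mathbf e$ with $\|\mathbf e\|=1$. Since $\beta_2-\beta_1=r_2-r_1\le L$,
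$$0<d_2\le(\beta_1+L)^2-\|\mathbf s-\mathbf a_2\|^2=2\beta_1L(1+e_1). \tag{9}$$
In particular $\beta_1>0$, so $(\mathbf s-\varepsilon\mathbf e,\lambda+\varepsilon)$ is admissible for small $\varepsilon>0$. Along this path, the derivative of $F_j$ at $\varepsilon=0$ is
$$2\big(\mathbf e^T(\mathbf a_1+\mathbf a_2+\mathbf a_3-3\mathbf a_j)-3\beta_j\big).$$
We show that it is negative for every $j$ attaining $\max_jd_j$, which contradicts optimality.

The index $1$ does not attain the maximum. For $j=3$, (8) gives $\mathbf e^T\mathbf v\le3|c|<3\beta_3$. If $j=2$ attains the maximum, then $d_2\ge d_3>4c\beta_1e_2$ by (8), so (9) gives $ce_2<L(1+e_1)/2$. Consequently
$$\mathbf e^T(\mathbf a_1+\mathbf a_3-2\mathbf a_2)=-(L+b)e_1+ce_2<\tfrac L2(1-e_1)-be_1\le2\beta_2<3\beta_2 .$$
To check the bound by $2\beta_2$, use $0\le b\le L$ and $\beta_2\ge\|\mathbf s-\mathbf a_2\|$:

- If $e_1\le0$, the expression is at most $2L$, while $\|\mathbf s-\mathbf a_2\|\ge L$.
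- If $e_1>0$, it is at most $L(1-e_1)/2$, while $\|\mathbf s-\mathbf a_2\|\ge L\sqrt{1-e_1^2}\ge L(1-e_1)$.

This proves $d_1=d_2=0$. Hence $y-\|\mathbf s\|^2=d_3$, and (2) gives $\alpha_3=\beta_3^2$.

*Step 3: the sign of $s_2$.* The optimal value is now $\sum\beta_i^2+2d_3$. By (8), the pair $(\bar{\mathbf s},\lambda)$ is admissible and gives the value $\sum\beta_i^2+2(d_3-4cs_2)$. Since $c<0$, optimality forces $s_2\ge0$. □
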